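# The cost of conditioning on the regressors in nonparametric inference on marginal effects with correlated errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Strictly exogenous regressors are customarily treated as fixed. We show that this can lengthen confidence intervals for a nonparametric marginal effect by a power of the sample size. The regressors are i.i.d. on $[0,1]^d$, with an unknown density bounded above and below. The errors are Gaussian and independent of the regressors, with a known covariance matrix of bounded average variance. Its eigenvalues define a scale of effective sample sizes $N_\gamma$.

Over a Sobolev ball of integer order $p>1+d/2$, the shortest interval that is valid *given* the regressors has the classical order of length at sample size $N_{p-d/2}$. If the eigenvectors are delocalized, the shortest interval that is valid *on average* over the regressors has the classical order at sample size $N_p$, down to a floor set by the spacing of the data. The same two rates hold for Hölder balls under delocalization and a growth condition. The shorter interval comes from a regularized GLS spline fit. It has finite-sample coverage for any errors that are independent of the regressors. The two rates agree in the random effects model with fixed variances, and can differ polynomially for differenced or benchmarked errors.

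**KEYWORDS** Ancillarity; B-spline; GLS; minimax confidence interval

**JEL CLASSIFICATION** C14; C23

## 1. Introduction

This article asks how precisely a marginal effect can be inferred in a nonparametric regression whose errors have a nonscalar covariance matrix $\Omega$. Ma, Racine and Ullah (2020) estimate marginal effects by generalized least squares (GLS) on tensor-product B-splines. They develop the limit theory for a random effects model and point out that the method applies to other error structures. Their efficiency comparison is with ordinary least squares, which leaves open how short a valid confidence interval can be.

That question turns out to have two answers. The usual analysis, theirs included, bounds the bias given the regressors and uniformly over a smoothness class. This looks harmless, because the distribution of the regressors does not involve the regression function. We prove that it can forfeit a power of the sample size. Whenever it does, every interval of optimal length has worst-case conditional coverage that tends to zero in probability.

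We take i.i.d. regressors with a density bounded above and below. The errors are Gaussian and independent of the regressors, with known $\Omega$ and bounded average variance. Let $\mathcal R(N)$ be the classical rate for a marginal effect from $N$ observations with i.i.d. errors. With the effective sample sizes $N_\gamma$ defined in (3), the optimal lengths have the following orders.

| Class | Valid given the regressors | Valid on average |
|---|---|---|
| Sobolev, $p>1+d/2$ | $\mathcal R(N_{p-d/2})$ | $\mathcal R(N_p)+N^{-(p-d/2-1)/d}$ |
| Hölder, $p>\max(1,d/2)$ | $\mathcal R(N_{p-d/2})$ | $\mathcal R(N_p)$ |

The upper left entry holds for every such $\Omega$. The other entries require delocalized eigenvectors, and the second row also requires a growth condition. The lower right entry holds without either condition up to a logarithmic factor. In one panel example with a single regressor and $p=2$, the Hölder lengths are $n^{-4/5}$ and $n^{-1}$, where $n$ is the number of units.

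Whether correlation should be used in smoothing was studied for clustered data by Lin and Carroll (2000), Welsh et al. (2002), Wang (2003) and Zhu et al. (2008), and for general parametric covariances by Martins-Filho and Yao (2009). The gains found there are constant factors. Yang (2001) obtained minimax rates in integrated loss for random designs with dependent errors. Efromovich (1999) and Kulik and Raimondo (2009) showed that long memory does not slow the estimation of a regression function up to its level. Faster rates under antipersistent errors are known for equispaced designs; see Caron et al. (2021). None of these papers compares the two kinds of validity.

Our conditional benchmark is that of Donoho (1994) and Armstrong and Kolesár (2018), who reduce it to a modulus of continuity. We evaluate that random modulus. Failures of the conditionality principle go back to Brown (1990) and Robins and Ritov (1997). Related effects for averages and variances at low smoothness appear in Armstrong and Kolesár (2021) and Aronow and Lopatto (2026). Here the target is a derivative at a point, the smoothness may be arbitrarily high, and the design density is unknown.

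The closest analogue of the loss of $d/2$ derivatives is in noiseless approximation, where random linear functionals outperform deterministic ones in the uniform norm (Mathé, 1991; Heinrich, 1992). The distinction between recovering each signal and recovering all signals from random measurements is also central in Cohen et al. (2009).

Section 2 defines the procedure and states the optimal rates. Section 3 gives finite-sample guarantees, Section 4 treats three panel error structures, and Section 5 concludes. All proofs are in Appendix A.

## 2. Methodology

Theorem 2.1 gives the optimal length of conditionally valid intervals, and Theorem 2.2 does the same for unconditionally valid ones. Theorem 2.3 describes what happens to conditional coverage when the two lengths differ.

Consider the model
$$Y_{it}=m(X_{it})+\varepsilon_{it},\qquad i\le n,\ t\le T,\qquad X_{it}\in[0,1]^d. \tag{1}$$
We stack the $N=nT$ observations, index them by $a$, and write $Y=m(X)+\varepsilon$. Limits are taken as $N\to\infty$, and $\Omega$ may change with $N$. The target is the marginal effect $\theta(m)=\partial m(x_0)/\partial x_1$ at a given point $x_0\in[0,1]^d$.

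Put
$$\|m\|_{p,\infty}=\max_{|\iota|\le p}\|D^\iota m\|_\infty,\qquad \|m\|_{p,2}^2=\sum_{|\iota|\le p}\|D^\iota m\|_2^2,$$
and let $\mathcal M_r=\{m:\|m\|_{p,r}\le1\}$. Thus $\mathcal M_\infty$ is a Hölder ball and $\mathcal M_2$ is a Sobolev ball. Other radii are covered by rescaling $Y$. Write
$$s=p-d/2,\qquad \nu=p-d/r,\qquad \mathcal R(z)=z^{-(\nu-1)/(2\nu+d)}.$$

Fix $\alpha\in(0,1/2)$. An interval $\mathcal C$ is *conditionally valid* at $X$ if $\Pr_m\{\theta(m)\in\mathcal C\mid X\}\ge1-\alpha$ for all $m\in\mathcal M_r$. It is *unconditionally valid* if $\Pr_m\{\theta(m)\in\mathcal C\}\ge1-\alpha$ for all $m\in\mathcal M_r$. With infima taken over the respective families, the optimal lengths are
$$L^{\rm c}(X)=\inf_{\mathcal C}\sup_{m\in\mathcal M_r}E_m(|\mathcal C|\mid X),\qquad L^{\rm u}=\inf_{\mathcal C}\sup_{m\in\mathcal M_r}E_m|\mathcal C|.$$

Our procedure changes spline GLS in two ways. It adds a multiple of the identity to $\Omega$, and it fits a separate polynomial near $x_0$. For $\tau>0$ let
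$$W=\tau(\Omega+\tau I)^{-1},\qquad k(\tau)=\operatorname{tr}W .$$
Let $G_h$ be the space of tensor-product splines of fixed order $q\ge p$ with knot spacing $h$, where $1/h$ is an integer. Let $Q\subset[0,1]^d$ be a cube of side $b$ that contains $x_0$, and put $S=\{a:X_a\in Q\}$. For a vector $z$, we write $z_S$ for its subvector on $S$ and $z1_S$ for $z$ with the entries outside $S$ set to zero.

Let the columns of $D$ span the indicator $1_S$ and the vectors $g(X)1_{S^c}$, $g\in G_h$. Define
$$M=W-WD(D^\top WD)^-D^\top W,\qquad U=M_{SS}.$$
Let $\xi(x)$ collect the $J$ monomials in $(x-x_0)/b$ of degrees $1,\dots,p-1$, starting with $(x_1-x_{01})/b$. Let $\Xi$ have rows $\xi(X_a)^\top$, $a\in S$. The estimator $\hat\theta$ is $b^{-1}$ times the first entry of $(\Xi^\top U\Xi)^-\Xi^\top(MY)_S$.

For inference, put $\rho(g)=M\{Y-g(X)1_S\}$ and accept $g\in\mathcal M_r$ if
$$|\Xi^\top\rho_S(g)|_\infty\le\{2\log(2J/\alpha)\}^{1/2}\,|\rho_S(g)|, \tag{2}$$
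where $|\cdot|$ is the Euclidean norm. Let $\hat{\mathcal C}$ be the smallest closed interval containing $\theta(g)$ for all accepted $g$, or $\{0\}$ if none is accepted. As in covariance-adjusted randomization tests (Rosenbaum, 2002), the randomness behind (2) is that of the regressors.

Since $k$ is increasing, for each $\gamma>0$ there is a unique $h_\gamma$ with $k(h_\gamma^{2\gamma})=h_\gamma^{-d}$. The *effective sample size* at smoothness $\gamma$ is
$$N_\gamma=h_\gamma^{-(2\gamma+d)}=\operatorname{tr}(\Omega+h_\gamma^{2\gamma}I)^{-1}. \tag{3}$$

We use the following assumptions.

- **(A1)** $r\in\{2,\infty\}$, and $p$ is an integer with $s>0$ and $\nu>1$.
- **(A2)** The $X_a$ are i.i.d. with a density $f$ satisfying $0<c_f\le f\le C_f<\infty$.
- **(A3)** $\varepsilon\sim\mathrm N(0,\Omega)$ is independent of $X$. The matrix $\Omega$ is known and positive definite, and $\operatorname{tr}\Omega\le\sigma^2N$ for a constant $\sigma^2$.
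- **(A4)** $\Omega$ has an orthonormal basis of real or complex eigenvectors whose entries are at most $(\kappa/N)^{1/2}$ in modulus, for a constant $\kappa$.
- **(A5)** $h_s^{-2d}=o(N)$.

No lower bound is placed on the eigenvalues. Assumption (A4) implies $W_{aa}\le\kappa k(\tau)/N$. It holds for circulant matrices, for $I_n\otimes V$ with $T$ fixed, and in all the examples of Section 4. Assumption (A5) is needed only for Hölder balls.

Jensen's inequality and (A3) give $N\tau/(\sigma^2+\tau)\le k(\tau)\le N$. Hence
$$N^{-1/d}\le h_\gamma\le CN^{-1/(2\gamma+d)}. \tag{4}$$
For large $N$ we also have $h_s\le h_p$ and $N_s\le N_p$.

**Theorem 2.1.** *Assume (A1)–(A3). If $r=\infty$, assume also (A4) and (A5). For each $\delta>0$ there is a constant $C$ such that, for all large $N$,*
$$\Pr\{C^{-1}\mathcal R(N_s)\le L^{\rm c}(X)\le C\mathcal R(N_s)\}\ge1-\delta .$$

**Theorem 2.2.** *Assume (A1)–(A3). There are constants $c,C>0$ such that the following hold for all large $N$.*

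*(i) $L^{\rm u}\ge c\{\mathcal R(N_p)+N^{-(\nu-1)/d}\}$.*

*(ii) Assume (A4). If $r=\infty$, assume also that $h_p^{-d}\log^4N=o(N)$, which follows from (A5). Then*
$$L^{\rm u}\le C\{\mathcal R(N_p)+N^{-(\nu-1)/d}\}.$$

*(iii) Without (A4) or (A5), if $r=\infty$ then $L^{\rm u}\le C\mathcal R(N_p)(\log N)^{4(p-1)/d}$.*

*(iv) If $r=2$ and $\Omega$ is diagonal, then $L^{\rm u}\ge c\mathcal R(N_s)$.*

The lower bounds hold even if $f$ is known. The upper bounds in Theorem 2.2 are attained by a truncated version of $\hat{\mathcal C}$, which uses $f$ only through $c_f$ and $C_f$. For $r=\infty$ the term $N^{-(\nu-1)/d}$ is redundant, by (4).

Part (iv) shows that some condition on the eigenvectors is needed in (ii). Over Sobolev balls, two covariance matrices with the same eigenvalues have the same conditional rate, but their unconditional rates can differ.

### 2.1. Conditional versus unconditional inference

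The gain in Theorem 2.2 cannot be obtained by a mild relaxation of conditional validity.

**Theorem 2.3.** *Under the assumptions of Theorem 2.1, let $\mathcal C$ be any interval whose expected length at $m=0$ is $o\{\mathcal R(N_s)\}$. Then*
$$\inf_{m\in\mathcal M_r}\Pr_m\{\theta(m)\in\mathcal C\mid X\}\to0\quad\text{in probability}.$$

The number $d/2$ has a heuristic explanation. To cancel noise, GLS puts weight on observations whose regressors are far from $x_0$, and so it picks up the spline approximation error at those observations. For a fixed $m$, this error is evaluated at random points and acts like white noise of variance $h^{2p}$. Conditional validity must also protect against functions whose error agrees in sign with the realized weights in each of the $h^{-d}$ knot cells. That raises the effective variance to $h^{2p-d}=h^{2s}$. These two variances are the amounts added to $\Omega$ in (3).

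## 3. Finite-sample performance

The guarantees for $\hat{\mathcal C}$ do not use normality, and its coverage does not require $\Omega$ to be correctly specified.

**Theorem 3.1.** *Assume (A1) and (A2). Let $\varepsilon$ be independent of $X$, and let $m\in\mathcal M_r$.*

*(i) For every law of $\varepsilon$, every positive definite $\Omega$ used in the construction, and all $N,\tau,h,b$,*
$$\Pr_m\{\theta(m)\in\hat{\mathcal C}\}\ge1-\alpha.$$

*(ii) Suppose also that $E\varepsilon\varepsilon^\top\preceq\Omega$. Put $k=k(\tau)$ and $w=\max_aW_{aa}$. For each $\delta>0$ there are constants $C_*$ and $C$, depending only on $p,q,d,c_f,C_f,\alpha,\delta$, with the following property. If $N\ge C_*$, $b\le h/2$ and*
$$k\ge C_*\{h^{-d}+\log N+w(h^{-d}\log^4N+b^{-d})\}, \tag{5}$$
*then with probability at least $1-\delta$,*
$$|\hat{\mathcal C}|+|\hat\theta-\theta(m)|\le C\left\{b^{\nu-1}+\left(\frac{\tau+h^{2p}}{k\,b^{d+2}}\right)^{1/2}\right\}. \tag{6}$$

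## 4. Application to panel error structures

In each example $\Omega=I_n\otimes V$. Assumption (A4) holds with $\kappa\le2$, using Kronecker products of Fourier or sine vectors.

**Random effects.** Let $V=\sigma_v^2I_T+\sigma_u^21_T1_T^\top$ with fixed positive variances. All eigenvalues are at least $\sigma_v^2$, so $N_s\asymp N_p\asymp N$ whether or not $T$ grows. Conditioning costs at most a constant factor.

**Benchmarked errors.** Suppose that individual outcomes are noisy but unit totals are nearly exact, so that $V=I_T-(1-\lambda)T^{-1}1_T1_T^\top$. This is the same exchangeable form with a negative correlation. Let $0<\lambda\le n^{-2p/d}$ and $2\le T\le n^{2p/d-1}$. For $\tau\le1$ we have $k(\tau)\asymp N\tau+n\min(1,\tau/\lambda)$, and hence
$$h_s\asymp h_p\asymp n^{-1/d},\qquad N_s\asymp n^{2p/d},\qquad N_p\asymp nN_s .$$
Conditioning therefore divides the effective sample size by the number of units.

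Over $\mathcal M_2$, the ratio $L^{\rm c}(X)/L^{\rm u}$ has exact order $\min(n^{1/(2p)},T^{1/d})^{s-1}$ in probability. Over $\mathcal M_\infty$, (A5) holds when $n=o(T)$, and then
$$L^{\rm u}\asymp n^{-(p-1)/d},\qquad L^{\rm c}(X)/L^{\rm u}\asymp n^{(p-1)/(2p+d)}\quad\text{in probability}.$$
Taking $d=1$ and $p=2$ gives the example in the introduction.

**Differenced errors.** Let $\varepsilon_{it}=\eta_{it}-\eta_{i,t-1}$ with i.i.d. standard normal $\eta_{it}$, as when a growth rate is computed from mismeasured levels. The eigenvalues of $V$ are of order $(j/T)^2$, $j\le T$. Thus $k(\tau)\asymp N\min(T\tau,\sqrt\tau)$ for $\tau\le1$, and
$$N_\gamma\asymp N\min\{T,N^{\gamma/(\gamma+d)}\}.$$
Assumption (A5) holds if $p>3d/2$. For a single series with $d=1$, $p=2$ and $r=\infty$, the conditional length is of order $N^{-8/25}$ and the unconditional length is of order $N^{-1/3}$. With i.i.d. errors both would be of order $N^{-1/5}$.

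## 5. Concluding remarks

When the error covariance is close to singular, treating exogenous regressors as fixed can change the attainable rate of inference. Under our assumptions, it replaces the effective sample size $N_p$ by $N_{p-d/2}$. A regularized GLS spline with a local refit attains the faster rate.

We assume i.i.d. regressors, whereas Ma et al. (2020) allow dependence within units, and the validity of (2) relies on this assumption. The length bounds take $\Omega$ and the smoothness class as given. We have not determined the unconditional Sobolev rate for general matrices outside (A4), or the conditional Hölder rate outside (A4) and (A5).

## APPENDIX A

### A.1. Preliminary lemmas

Constants $c,C$ may depend on $p,q,d,\alpha,\delta$ and on the constants in the assumptions in force. The abbreviation "w.h.p." means that the failure probability can be made smaller than any given $\delta$, for large $N$, by the choice of constants. Only a bounded number of such events are ever intersected.

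We write $\|z\|_W^2=z^\top Wz$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. *Partialling out* a subspace $\mathcal D$ from $W\succeq0$ yields the matrix of the form $z\mapsto\min_{y\in\mathcal D}\|z-y\|_W^2$. This matrix lies between $0$ and $W$, and differs from $W$ by a matrix of rank at most $\dim\mathcal D$.

We use three standard facts about splines (Schumaker, 2007): $\dim G_h\asymp h^{-d}$; $G_h\subset G_{h/2}$; and each $m\in\mathcal M_r$ is within $Ch^p$ of $G_h$ in $L^r$. We also use two concentration results.

- **Talagrand (1995).** A convex 1-Lipschitz function of independent $[-1,1]$-valued variables deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2}$.
- **Spectrum universality (Brailovskaya and van Handel, 2024).** Let $Z=Z_0+\sum_aZ_a$ be a symmetric $\ell\times\ell$ matrix. Here $Z_0$ is nonrandom, and the $Z_a$ are independent, symmetric and centered, with $\|Z_a\|\le R$. Let $Z^{\rm G}$ be Gaussian with the same mean and covariance. Put $v^2=\|E(Z-Z_0)^2\|$ and $v_*^2=\sup_{|x|=|y|=1}E|\langle x,(Z-Z_0)y\rangle|^2$. With probability at least $1-\ell e^{-u}$, the Hausdorff distance between the spectra of $Z$ and $Z^{\rm G}$ is at most $C(v_*u^{1/2}+R^{1/3}v^{2/3}u^{2/3}+Ru)$, where $C$ is universal.

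**Lemma A.1.** *Let $0\preceq W\preceq I_N$ have trace $k$ and largest diagonal entry $w$.*

*(i) Let $B$ be $N\times K$, with i.i.d. rows of mean zero, covariance $I_K$ and squared length at most $C_0K$. If $k\ge C(K+\log N+wK\log^4N)$, with $C$ large enough in terms of $C_0$, then $B^\top WB\succeq(k/8)I_K$ with probability at least $1-3/N$.*

*(ii) Let $\mathcal V$ be a $K$-dimensional space of bounded functions. Suppose that $W1=0$, or that $Eg(X_a)=0$ for all $g\in\mathcal V$. Then*
$$E\sup\{\|g(X)\|_W:g\in\mathcal V,\ \|g\|_\infty\le1\}\le C(\sqrt k+\sqrt K).$$

*Proof of Lemma A.1.* (i) Apply spectrum universality with $u=2\log N$ to
$$Z=\begin{pmatrix}-\sqrt k\,I_N&W^{1/2}B\\ B^\top W^{1/2}&\sqrt k\,I_K\end{pmatrix}.$$
Here $\ell\le2N$, $v^2\le k$, $v_*\le2$ and $R^2\le C_0wK$. So the two spectra are within $\sqrt k/20$ of each other, except with probability $2/N$.

The negative eigenvalues of $Z$ are at most $-\sqrt k$. Its least positive eigenvalue is $(k+\varsigma^2)^{1/2}$, where $\varsigma$ is the least singular value of $W^{1/2}B$. The same holds for $Z^{\rm G}$, with $B$ replaced by a standard Gaussian matrix $B^{\rm G}$.

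For a unit vector $y$, Gaussian concentration puts $|W^{1/2}B^{\rm G}y|$ within $\sqrt k/8$ of $\sqrt k$, except with probability $2e^{-ck}$. A $1/8$-net of size $17^K$ then gives $\varsigma^{\rm G}\ge\sqrt k/2$, except with probability $1/N$. Therefore $(k+\varsigma^2)^{1/2}\ge(\sqrt{5/4}-1/20)\sqrt k$, which implies $\varsigma^2\ge k/8$.

(ii) For fixed $g$, the variable $\|g(X)\|_W$ has second moment at most $k$, and Talagrand's inequality applies to it. The supremum is at most twice the maximum over a $1/2$-net of size $5^K$. ∎

For a cube $H$ of side $b$, put $|g|_H^2=\sum_{|\iota|=p}\int_H(D^\iota g)^2$. Let $P_Hg$ be the $L^2(f)$ projection of $g$ on $H$ onto polynomials of degree less than $p$. This projection is uniformly bounded in the supremum norm. The Bramble–Hilbert lemma, Sobolev embedding and scaling therefore give, on $H$,
$$|g-P_Hg|\le Cb^s|g|_H\le Cb^\nu\|g\|_{p,r},\qquad|\nabla(g-P_Hg)|\le Cb^{\nu-1}\|g\|_{p,r}. \tag{A.1}$$

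The functions $e$ on $H$ with $P_He=0$ and $|e|_H<\infty$ form a Hilbert space under $|\cdot|_H$. By (A.1), it has a reproducing kernel that is at most $Cb^{2s}$ on the diagonal. The kernel integrates to zero against $f$ in each argument. Extend functions and kernel by zero outside $H$, and let $\Sigma_H$ be the kernel matrix at the regressors. Then
$$e(X)e(X)^\top\preceq|e|_H^2\Sigma_H,\qquad E\Sigma_H\preceq Cb^{2s}\Pr(X_a\in H)\,I. \tag{A.2}$$

**Lemma A.2.** *Let $\mathcal E$ be a cube of side $b$ containing $x_0$, or the union of such a cube with a nonoverlapping cube of the same size. Let $X_a$, $a\in S$, be i.i.d. with density proportional to $f$ on $\mathcal E$, and let $\operatorname{sd}$ denote standard deviation under this law. Write $Pg$ for the cube-by-cube projection. Let $U\succeq0$ be nonrandom, with $U1=0$ and $\mu=\operatorname{tr}U>0$.*

*With probability at least $1-\delta-C\|U\|_F^2/\mu^2$,*
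$$\tfrac12\mu\operatorname{sd}^2(\varphi)\le\|\varphi(X)\|_U^2\le2\mu\operatorname{sd}^2(\varphi),\qquad\|(g-Pg)(X)\|_U\le C\sqrt\mu\,b^\nu,$$
*simultaneously for all cubewise polynomials $\varphi$ of degree less than $p$ and all $g$ with $\|g\|_{p,r}\le2$. For such $g$ we also have*
$$b|\theta(g)|\le C\{\operatorname{sd}(Pg)+b^\nu\}.$$

*Proof of Lemma A.2.* Take an orthonormal basis of the centered cubewise polynomials. It has boundedly many members, each bounded by $C$. If $\Phi$ is its design matrix, then $E\Phi^\top U\Phi=\mu I$, and each entry has variance at most $C\|U\|_F^2$. Chebyshev's inequality and $U1=0$ give the first claim.

By (A.2), $\|(g-Pg)(X)\|_U^2\le2\sum_H|g|_H^2\operatorname{tr}(U\Sigma_H)$, and $E\operatorname{tr}(U\Sigma_H)\le Cb^{2s}\mu$. Markov's inequality and (A.1) give the second claim. The last claim follows from (A.1) and the equivalence of norms on polynomials. ∎

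We next construct the bumps used in the lower bounds. Fix a smooth function $0\le\chi\le1$ that is supported in $(-\frac12,\frac12)^d$ and equals one near the origin. On $[0,1]^d$ define
$$\phi_{y,b}(x)=\{(x_1-y_1)/b-c_{y,b}\}\,\chi\{(x-y)/b\},$$
where $c_{y,b}\in[-\frac12,\frac12]$ is chosen so that $\int\phi_{y,b}f=0$. Then $|\phi_{y,b}|\le1$, $\|b^\nu\phi_{y,b}\|_{p,r}\le C$ and $\theta(\phi_{x_0,b})=1/b$.

For $h\le1/4$, choose nonoverlapping cubes $H_0,\dots,H_K\subset[0,1]^d$ of side $h$, with $K\asymp h^{-d}$. Take $H_0$ to contain every point of $[0,1]^d$ within sup-distance $h/2$ of $x_0$. For $j\ge1$ let $\phi_j=\phi_{y_j,h}$, where $y_j$ is the center of $H_j$. Then $\theta(\phi_j)=0$ and $\int\phi_j^2f\asymp h^d$. Since the supports are disjoint,
$$\Big\|h^p\sum_j\beta_j\phi_j\Big\|_{p,\infty}\le C|\beta|_\infty,\qquad\Big\|h^s\sum_j\beta_j\phi_j\Big\|_{p,2}\le C|\beta|. \tag{A.3}$$

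The next lemma shows that a bump at $x_0$ can be imitated by the other bumps together with the noise.

**Lemma A.3.** *Let $b\le h\le1/4$, and suppose that $k(\tau)\le ch^{-d}$ with $c$ small enough. Then w.h.p. there are $\beta\in\mathbb R^K$ and $u\in\mathbb R^N$, depending on $X$, such that*
$$\phi_{x_0,b}(X)=\sqrt\tau\sum_j\beta_j\phi_j(X)+\Omega^{1/2}u,\qquad|\beta|^2+|u|^2\le C(b/h)^d/\tau .$$

*Proof of Lemma A.3.* Identify functions with their vectors of values, and put $\psi=\phi_{x_0,b}$. Define
$$\Sigma=\tau\sum_{j\ge1}\phi_j\phi_j^\top,\qquad\Gamma=\Omega+\Sigma,\qquad F_j=\tau(\Gamma-\tau\phi_j\phi_j^\top)^{-1},\qquad\Lambda_j=\phi_j^\top F_j\phi_j .$$
The Sherman–Morrison formula gives
$$\sum_j\frac{\Lambda_j}{1+\Lambda_j}=N-\operatorname{tr}\{\Omega(\Omega+\Sigma)^{-1}\}.$$
The right side is concave and increasing in $\Sigma$, and $E\Sigma\preceq\tau I$. Its expectation is therefore at most $k(\tau)$. Fix $j$ with $E\{\Lambda_j/(1+\Lambda_j)\}\le k(\tau)/K$.

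We transfer this bound from $H_j$ to $H_0$. Condition on $S'=\{a:X_a\in H_0\cup H_j\}$ and on the regressors outside $S'$. This fixes $F_j$ and $\mu=\sum_{a\in S'}(F_j)_{aa}$. The variables $\phi_j(X_a)$, $a\in S'$, are then i.i.d., centered and bounded by one, with variance bounded away from zero.

Hence $\Lambda_j$ has conditional mean at least $c\mu$ and conditional second moment at most $3\mu^2$. The Paley–Zygmund inequality yields
$$\Pr(\mu>1)\le CE\{\Lambda_j/(1+\Lambda_j)\}\le Ck(\tau)/K.$$
The conditional mean of $\psi^\top F_j\psi$ is at most $C(b/h)^d\mu$. Since $\tau\Gamma^{-1}\preceq F_j$, w.h.p. $\psi^\top\Gamma^{-1}\psi\le C(b/h)^d/\tau$.

Now take $\beta_l=\sqrt\tau\,\phi_l^\top\Gamma^{-1}\psi$ and $u=\Omega^{1/2}\Gamma^{-1}\psi$. These satisfy the stated identity, and $|\beta|^2+|u|^2=\psi^\top\Gamma^{-1}\psi$. ∎

The last lemma is a crude form of the reduction of Donoho (1994). Call $g$ *feasible* if $g\in\mathcal M_r$ and $\|g(X)\|_{\Omega^{-1}}\le1$. Let $\omega(X)$ be the supremum of $\theta(g)$ over feasible $g$.

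**Lemma A.4.** *Under (A1) and (A3), every interval $\mathcal C$ satisfies*
$$\inf_{m\in\mathcal M_r}\Pr_m\{\theta(m)\in\mathcal C\mid X\}^2\le2e\,E_0(|\mathcal C|\mid X)/\omega(X).$$
*Moreover, $c\,\omega(X)\le L^{\rm c}(X)\le C\omega(X)$.*

*Proof of Lemma A.4.* Take a feasible $g$ with $\theta(g)\ge\omega/2$. Averaging over $\lambda\in[0,1]$ gives a value of $\lambda$ with
$$\Pr_0\{\theta(\lambda g)\in\mathcal C\mid X\}\le2E_0(|\mathcal C|\mid X)/\omega.$$
The likelihood ratio of $\lambda g$ to $0$ has second moment at most $e$. The Cauchy–Schwarz inequality gives the first claim, and with it the lower bound on $L^{\rm c}$.

For the upper bound, note that $|\theta(g)|\le\omega\max\{\|g\|_{p,r},|\Omega^{-1/2}g(X)|\}$ for all $g$. By the Hahn–Banach theorem there is a vector $y$ with $|y|\le\omega$ and $|\theta(g)-y^\top\Omega^{-1/2}g(X)|\le\omega\|g\|_{p,r}$ for all $g$. The interval $y^\top\Omega^{-1/2}Y\pm(1+\alpha^{-1/2})\omega$ is then conditionally valid. ∎

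### A.2. Proofs of the theorems

**Proof of Theorem 3.1.** (i) Condition on $S$, on $\varepsilon$ and on the regressors outside $S$. This fixes $M$ and
$$\rho=\rho(m)=M\{m(X)1_{S^c}+\varepsilon\},$$
while the $X_a$, $a\in S$, remain i.i.d. on $Q$. Since $M1_S=0$, we have $\sum_{a\in S}\rho_a=0$, so $\Xi^\top\rho_S$ has conditional mean zero. The entries of $\Xi$ lie in $[-1,1]$. Hoeffding's inequality and a union bound show that $m$ is accepted with probability at least $1-\alpha$.

(ii) In this part, $c$ and $C$ do not depend on $C_*$. Let $\pi=\Pr(X_a\in Q)$, so that $\pi\asymp b^d$ and $1-\pi\ge c$. Let $f'$ be the density of $X_a$ given $X_a\notin Q$.

Form an auxiliary design $X'$ by keeping the regressors outside $S$ and redrawing those in $S$ from $f'$. Then $X'$ is i.i.d. with density $f'$, and $S$, $X'$ and $\varepsilon$ are independent.

Let $W_0$ be $W$ with the constant vector partialled out. Its trace lies in $[k-1,k]$ and its diagonal entries are at most $w$. Since $W^{1/2}\Omega W^{1/2}\preceq\tau I$, we also have $W_0\Omega W_0\preceq\tau W_0$.

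For each knot cell $H$, the set $H\setminus Q$ contains an open cube of side $h/4$. Hence
$$\sup_Hg^2\le Ch^{-d}\int_Hg^2f',\qquad g\in G_h. \tag{A.4}$$
Let $\mathcal B(x)\in\mathbb R^K$ be an $L^2(f')$-orthonormal basis of the splines that have mean zero under $f'$. Then $K\asymp h^{-d}$ and $|\mathcal B(x)|^2\le CK$. Let $B'$ have rows $\mathcal B(X'_a)^\top$, and let $B$ be $B'$ with the rows in $S$ set to zero. The matrix $M$ is $W_0$ with $1_S$ and the columns of $B$ partialled out.

*Step 1: Gram matrices.* Lemma A.1(i) applies to $B'$ and to $B/\sqrt{1-\pi}$. So w.h.p. both $B'^\top W_0B'$ and $B^\top W_0B$ are at least $ckI$.

Since $W_01=0$, the form $1_S^\top W_01_S$ has mean $\pi(1-\pi)\operatorname{tr}W_0$. Its variance is at most $\pi wk+2\pi^2k\le C(\pi k)^2/C_*$. Given $S$, the rows of $B$ are independent and centered, so
$$E(|B^\top W_01_S|^2\mid S)\le K\,1_S^\top W_01_S.$$
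Thus w.h.p. $1_S^\top W_01_S\asymp\pi k$ and $|B^\top W_01_S|^2\le C\pi k^2/C_*$. For large $C_*$ this gives
$$\|B\beta+\beta_01_S\|_{W_0}^2\ge ck(|\beta|^2+\pi\beta_0^2)\quad\text{for all }\beta,\beta_0. \tag{A.5}$$

*Step 2: information in $Q$.* The trace of $(W_0)_{SS}$ has mean $\pi\operatorname{tr}W_0$ and variance at most $\pi wk$. Also $E\|(W_0)_{SS}\|_F^2\le\pi wk+\pi^2k$.

On the event of Step 1, partialling out $B$ lowers the trace of this block by at most $Ck^{-1}\sum_{a\in S}|(W_0B)_{a\cdot}|^2$. Given $S$, the sum has mean at most $K\operatorname{tr}(W_0)_{SS}$. Partialling out $1_S$ lowers the trace by at most a further $\|(W_0)_{SS}\|$. Since $0\preceq U\preceq(W_0)_{SS}$, condition (5) gives, w.h.p.,
$$\mu:=\operatorname{tr}U\ge c\pi k,\qquad\|U\|_F\le\|(W_0)_{SS}\|_F\le C\pi k/\sqrt{C_*}. \tag{A.6}$$

*Step 3: the residual in $Q$.* Put $\bar\tau=\tau+h^{2p}$. We show that w.h.p.
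$$|\rho_S|^2\le C\pi k\bar\tau. \tag{A.7}$$
Write $m=m_h+\Delta$ with $m_h\in G_h$ and $\|\Delta\|_2\le Ch^p$. Let $\beta'$ minimize $\|\Delta(X')+\varepsilon-B'\beta\|_{W_0}$, and put
$$e=\Delta(X')-B'\beta',\qquad\rho'=W_0(e+\varepsilon).$$
These vectors are independent of $S$. They satisfy $B'^\top\rho'=0$ and $1^\top\rho'=0$.

We have $E\|\Delta(X')\|_{W_0}^2\le Ckh^{2p}$ and $E|W_0\varepsilon|^2\le k\tau$. The $W_0$-projection of $\varepsilon$ on the columns of $B'$ has expected squared $W_0$-norm at most $K\tau$. So w.h.p. $\|B'\beta'\|_{W_0}^2\le Ck\bar\tau$, and Step 1 gives $|\beta'|^2\le C\bar\tau$.

By Bernstein's inequality and (5), w.h.p. every knot cell $H$ satisfies $\sum_{a:X'_a\in H}(W_0)_{aa}\le Ckh^d$. With (A.4), this gives $\sum_a(W_0)_{aa}(B'\beta')_a^2\le Ck|\beta'|^2$. Also $E\sum_a(W_0)_{aa}\Delta(X'_a)^2\le Ckh^{2p}$. Altogether, w.h.p.,
$$|\rho'|^2+\|e\|_{W_0}^2+\sum_a(W_0)_{aa}e_a^2\le Ck\bar\tau. \tag{A.8}$$

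Let $y$ be the $W_0$-projection of $e+\varepsilon$ on the span of $B$ and $1_S$. Because $M$ annihilates $m_h(X)1_{S^c}$ and $B\beta'$,
$$\rho=M(e1_{S^c}+\varepsilon)=\rho'-W_0y-M(e1_S).$$
We bound the three terms on $S$. Write $E'$ for expectation given $(X',\varepsilon)$.

For the first term, $E'|\rho'_S|^2=\pi|\rho'|^2$.

For the second term, (A.5) gives
$$\|y\|_{W_0}^2\le Ck^{-1}\{|B^\top\rho'|^2+\pi^{-1}(1_S^\top\rho')^2\}.$$
By the normal equations, $B^\top\rho'=-\sum_{a\in S}\mathcal B(X'_a)\rho'_a$, and both this vector and $1_S^\top\rho'$ have $E'$-mean zero. Their second moments are at most $C\pi K|\rho'|^2$ and $\pi|\rho'|^2$. As $\pi K\le C$, w.h.p. $\|y\|_{W_0}^2\le C|\rho'|^2/k$. Then (A.6) gives
$$|(W_0y)_S|^2\le\|(W_0)_{SS}\|\,\|y\|_{W_0}^2\le C\pi|\rho'|^2.$$

For the third term, $M^2\preceq M\preceq W_0$ gives $|M(e1_S)|^2\le\|e1_S\|_{W_0}^2$, and
$$E'\|e1_S\|_{W_0}^2\le\pi\sum_a(W_0)_{aa}e_a^2+\pi^2\|e\|_{W_0}^2.$$
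Markov's inequality and (A.8) now prove (A.7).

*Step 4: conclusion.* Condition as in part (i). By Hoeffding's inequality, w.h.p. $|\Xi^\top\rho_S|\le C|\rho_S|$. By (A.6), the conclusions of Lemma A.2 hold w.h.p. on $Q$. In particular, $c\mu I\preceq\Xi^\top U\Xi\preceq C\mu I$.

Let $g$ be accepted. Put $v=g-m$, and write $Pv=\text{const}+\xi^\top\vartheta$. Since $\rho_S(g)=\rho_S-Uv(X)_S$, inequality (2) and Lemma A.2 give
$$c\mu|\vartheta|\le|\Xi^\top Uv(X)_S|+C\mu b^\nu\le C|\rho_S|+C(\|U\|\mu)^{1/2}(|\vartheta|+b^\nu)+C\mu b^\nu .$$
For large $C_*$, (A.6) allows the term in $|\vartheta|$ on the right to be absorbed. The last claim of Lemma A.2 then gives
$$b|\theta(g)-\theta(m)|\le C(|\rho_S|/\mu+b^\nu).$$
Together with (A.6) and (A.7), this bounds $|\hat{\mathcal C}|$ as in (6).

Finally, $(MY)_S=\rho_S+Um(X)_S$. The estimated coefficients therefore differ from those of $Pm$ by
$$(\Xi^\top U\Xi)^{-1}\Xi^\top\{\rho_S+U(m-Pm)(X)_S\},$$
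whose norm is at most $C(|\rho_S|/\mu+b^\nu)$. With (A.1), this bounds $|\hat\theta-\theta(m)|$. ∎

**Proof of Theorem 2.1.** By Lemma A.4, it suffices to bound $\omega(X)$. Since $N_s=h_s^{-2p}$, the claimed order is $h_s^{s-1}$ for $r=2$ and $h_s^{2p(p-1)/(2p+d)}$ for $r=\infty$.

Throughout, $\tau=h^{2s}$ and $k=k(\tau)$. For the lower bounds, take $h=c_1h_s$ with $c_1$ small, so that $k\le c_1^dh^{-d}$. For the upper bounds, take $h\in[C_1h_s,2C_1h_s]$ with $C_1$ large and $1/h$ an integer, so that $k\ge C_1^dh^{-d}$.

*Lower bound, $r=2$.* Apply Lemma A.3 with $b=h$, and put $g=h^s(\phi_{x_0,h}-\sqrt\tau\sum_j\beta_j\phi_j)$. By (A.3), $\|g\|_{p,2}\le C$. Also $\|g(X)\|_{\Omega^{-1}}=h^s|u|\le C$ and $\theta(g)=h^{s-1}$. Thus $g/C$ is feasible, and $\omega(X)\ge ch_s^{s-1}$.

*Upper bound, $r=2$.* Partition $[0,1]^d$ into $K=h^{-d}$ cells $H_1,\dots,H_K$, with $x_0$ in the closure of $H_1$. Let $A$ be a large constant. For a set $\mathcal J$ of cell indices, define $W_{\mathcal J}$ by
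$$z^\top W_{\mathcal J}z=\inf\Big\{\Big\|z+\sum_{l\notin\mathcal J}g_l(X)\Big\|_W^2+A\tau\sum_{l\notin\mathcal J}|g_l|_{H_l}^2\Big\},$$
where $g_l$ ranges over Sobolev functions on $H_l$, extended by zero. Then $0\preceq W_\emptyset\preceq W_{\mathcal J}\preceq W$.

Put $\Sigma=(A\tau)^{-1}\sum_l\Sigma_{H_l}$. Minimizing first over the parts $g_l-P_{H_l}g_l$ shows that $W_\emptyset$ is $(W^{-1}+\Sigma)^{-1}$ with at most $CK$ polynomial columns partialled out. We have $W-(W^{-1}+\Sigma)^{-1}\preceq W\Sigma W$, and $E\Sigma\preceq(C/A)I$ by (A.2). Therefore
$$E\operatorname{tr}(W-W_\emptyset)\le Ck/A+CK\le\eta k,$$
where $\eta$ is as small as we wish when $A$ and $C_1$ are large.

Fix $j\ne1$ with $E\sum_{a:X_a\in H_j}(W-W_\emptyset)_{aa}\le2\eta k/K$. The sum $\sum_{a:X_a\in H_j}W_{aa}$ has mean at least $c_fk/K$, and its variance is at most its mean. With $S'=\{a:X_a\in H_1\cup H_j\}$, it follows that w.h.p.
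$$\sum_{a\in S'}(W_{\{1,j\}})_{aa}\ge\sum_{a:X_a\in H_j}(W_\emptyset)_{aa}\ge c_fk/(4K).$$

Condition on $S'$ and on the regressors outside $S'$, which fixes $W_{\{1,j\}}$. Let $U$ be its $S'\times S'$ block with the constant vector partialled out. Then $\mu=\operatorname{tr}U\ge c_fC_1^d/4-1$ and $\|U\|_F^2\le\mu$. So the conclusions of Lemma A.2 hold w.h.p. on $H_1\cup H_j$.

Let $g$ be feasible, and take $g_l$ to be its restriction to $H_l$. Since $W\preceq\tau\Omega^{-1}$, we obtain $\|g(X)_{S'}\|_U^2\le(1+A)\tau$. Lemma A.2 then gives $\operatorname{sd}(Pg)\le Ch^s$, and hence $|\theta(g)|\le Ch^{s-1}$.

*Lower bound, $r=\infty$.* Use the bumps $\phi_1,\dots,\phi_K$ from (A.3). Let $\Pi$ project on the eigenvectors of $\Omega$ with eigenvalues at most $\tau$. Then $\Pi\preceq2W$, so $\Pi$ has rank at most $2k$. By (A4) and (A5), for large $N$ every unit vector $y$ in its range satisfies
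$$y_a^2\le\Pi_{aa}\le2\kappa k/N\le1/K.$$

For such $y$, the variable $y^\top\phi_j(X)$ has variance of order $1/K$ and fourth moment at most $C/K^2$. So the seminorm $F(y)=\sum_j|y^\top\phi_j(X)|$ has mean of order $\sqrt K$, with constants that do not depend on $c_1$. Changing $X_a$ changes $F(y)$ by at most $2|y_a|$. By the bounded differences inequality, $F(y)$ is within half its mean of that mean, except with probability $2e^{-cK}$.

A sufficiently fine net of the unit sphere in the range of $\Pi$ has at most $e^{Ck}$ points. For small $c_1$, it follows that w.h.p. $F(y)\ge c\sqrt K|y|$ on the whole range. By duality, the set
$$\Big\{\Pi\sum_j\beta_j\phi_j(X):|\beta|_\infty\le1\Big\}$$
contains the ball of radius $c\sqrt K$ in that range.

Define $b$ by $b^{2p+d}=h^{2p}$, and put $\psi=b^p\phi_{x_0,b}$. Since $E\|\psi(X)\|_W^2\le Ckh^{2p}$, w.h.p.
$$|\Pi\psi(X)|\le\sqrt2\,\|\psi(X)\|_W\le C\sqrt Kh^p.$$
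There is therefore a $\beta$ with $|\beta|_\infty\le C$ such that $g=\psi-h^p\sum_j\beta_j\phi_j$ satisfies $\Pi g(X)=0$.

By (A.3), $\|g\|_{p,\infty}\le C$. By Lemma A.1(ii), w.h.p. $\|g(X)\|_W^2\le CKh^{2p}\le C\tau$. On the null space of $\Pi$ we have $\Omega^{-1}\preceq2W/\tau$. Thus $g/C$ is feasible, and $\theta(g)=b^{p-1}$ has the claimed order.

*Upper bound, $r=\infty$.* Let $W_0$ be $W$ with the constant vector partialled out. For $g\in\mathcal M_\infty$ and $l\ge0$, choose $g_l\in G_{2^{-l}h}$ with $\|g-g_l\|_\infty\le C(2^{-l}h)^p$. Apply Lemma A.1(ii) to the increments $g_l-g_{l-1}$ and use $p>d/2$. W.h.p., simultaneously for all $g\in\mathcal M_\infty$,
$$\|(g-g_0)(X)\|_{W_0}\le C\sum_{l\ge1}(2^{-l}h)^p\{\sqrt k+(2^l/h)^{d/2}\}\le C\sqrt k\,h^p .$$

If $g$ is feasible, then also $\|g(X)\|_{W_0}^2\le\tau\le kh^{2p}$. Hence $\|g_0(X)\|_{W_0}\le C\sqrt k\,h^p$. By (4), (A4) and (A5), Lemma A.1(i) applies to an $L^2(f)$-orthonormal basis of the centered splines in $G_h$. It shows that $g_0$, and therefore $g$, is within $Ch^p$ of a constant in $L^2$.

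Taylor expansion on a cube of side $b$ containing $x_0$ now gives $b|\theta(g)|\le C(b^{-d/2}h^p+b^p)$. Choosing $b^{2p+d}=h^{2p}$ completes the proof. ∎

**Proof of Theorem 2.2.** The lower bounds rest on the following observation. Suppose that $\theta=0$ under one prior on $\mathcal M_r$ and $\theta=\theta_1$ under another. Suppose also that the induced laws of $(X,Y)$ are within $1/2-\alpha$ in total variation. Under the first law, a valid interval then contains both $0$ and $\theta_1$ with probability at least $1/2-\alpha$. Hence $L^{\rm u}\ge(1/2-\alpha)|\theta_1|$.

(i) Take $h=c_1h_p$ with $c_1$ small, take $\tau=h^{2p}$, and define $b\le h$ by $b^{2\nu+d}=h^{2p+d}$. By Lemma A.3, w.h.p.
$$b^\nu\phi_{x_0,b}(X)=h^p\sum_j\beta_j\phi_j(X)+\Omega^{1/2}u,\qquad|\beta|+|u|\le C.$$
Let the $\zeta_j$ be i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$. Consider the two priors
$$m_0=c_2h^p\sum_j\zeta_j\phi_j,\qquad m_1=m_0+\eta b^\nu\phi_{x_0,b}.$$
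Both are supported in $\mathcal M_r$ when $c_2$ and $\eta$ are small.

Fix $X$ in the above event. The law of $Y$ under the second prior is obtained from the first by shifting $\zeta$ by $\eta\beta/c_2$ and shifting $\Omega^{-1/2}\varepsilon$ by $\eta u$. The cosine and normal densities have square roots in $H^1(\mathbb R)$, and squared Hellinger distance is subadditive over products. The conditional total variation distance is therefore at most $C\eta$. Choosing first $\delta$ and then $\eta$ small gives $L^{\rm u}\ge cb^{\nu-1}\ge c\mathcal R(N_p)$.

For the second term, take $b=(\eta/N)^{1/d}$ and compare $0$ with $cb^\nu\phi_{x_0,b}$. With probability at least $1-C_f\eta$, no regressor falls in the support of this bump. Hence $L^{\rm u}\ge cN^{-(\nu-1)/d}$.

(ii) Construct $\hat{\mathcal C}$ with $\alpha/2$ in place of $\alpha$, and apply Theorem 3.1 with $\delta=\alpha/2$. Replace the interval by $\{0\}$ whenever its length exceeds the right side of (6). The result is unconditionally valid, and its length is always bounded by that quantity. It remains to choose $\tau$, $h$ and $b$. Let $C_1$ be large, and recall that $w\le\kappa k/N$.

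For $r=\infty$, take $\tau=h_p^{2p}$, $h\in[C_1h_p,2C_1h_p]$ and $b=h/2$. Then $k=h_p^{-d}$. Condition (5) follows from (4) and $h_p^{-d}\log^4N=o(N)$. The bound (6) is of order $h_p^{p-1}=\mathcal R(N_p)$.

For $r=2$, put $\bar h=\max\{h_p,N^{-2p/(d(2p+d))}\}$. Take
$$\tau=\bar h^{2p},\qquad h\in[C_1\bar h,2C_1\bar h],\qquad b=C_1\bar h^{1+d/(2p)}.$$
Then $k\ge\bar h^{-d}$, $Nb^d\ge C_1^d$ and $h^{-d}\le N^{2p/(2p+d)}$. By (4), condition (5) and $b\le h/2$ hold for large $N$. The bound (6) is of order $b^{s-1}\asymp\mathcal R(N_p)+N^{-(s-1)/d}$.

(iii) Use the same truncation with $\tau=h_p^{2p}$, with $h$ a large multiple of $h_p(\log N)^{4/d}$, and with $b=h/2$. Since $w\le1$, condition (5) holds, and (6) is of order $h^{p-1}$.

(iv) Take $h=c_1h_s$ and $g=h^s\phi_{x_0,h}$. For diagonal $\Omega$,
$$E\sum_a\min\{1,g(X_a)^2/\Omega_{aa}\}\le Ch^dk(h^{2s})\le Cc_1^d.$$
For small $c_1$, the sum is w.h.p. less than one, and then $\|g(X)\|_{\Omega^{-1}}<1$. Comparing $0$ with $\eta g$ for small $\eta$ gives $L^{\rm u}\ge ch_s^{s-1}=c\mathcal R(N_s)$. ∎

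**Proof of Theorem 2.3.** By Markov's inequality, $E_0(|\mathcal C|\mid X)/\mathcal R(N_s)\to0$ in probability. By the proof of Theorem 2.1, $\mathcal R(N_s)/\omega(X)$ is bounded in probability. The first claim of Lemma A.4 completes the proof. ∎
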